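# Exact Recovery by Sparse Over-parameterization: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse over-parameterization protects a model from label noise by fitting the noise with an extra term $u\odot u-v\odot v$. For linear models, Liu, Zhu, Qu and You showed that gradient flow from a vanishing initialization separates $k$ corruptions from $N$ observations of rank $r$ and coherence $\mu$, provided that $k^2r<N/(4\mu)$. Their proof identifies the limit with the solution of a convex program, and then analyzes that program through a null space property. We give an elementary proof, about a page long, that needs neither step. Its main ingredient is that $\sinh$ lies below its chords on the positive axis. The same argument establishes the existence of the limits, which was previously assumed, bounds the error at every initialization scale, and requires only $kr<N/(2\mu)$.

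## 1 Introduction

A model with enough parameters can fit wrong labels as well as correct ones. The method of Sparse Over-Parameterization (SOP) [1] counters this by giving every observation its own correction variable, written as a difference of two squares and initialized near zero. No penalty is added to the loss, so the training dynamics alone decide which part of the data is treated as noise.

The main theorem of [1], Theorem 3.1 there, states that the dynamics decide correctly for a low-rank, incoherent linear model. Its proof passes through the program

$$\min_{\theta,s}\ \tfrac12\|\theta\|_2^2+\lambda\|s\|_1\quad\text{s.t.}\quad J\theta+s=y. \tag{1}$$

One half of that proof verifies the KKT conditions of (1) at a double limit of the flow. The other half shows that the ground truth is the only solution of (1).

**Overview of our approach and contribution.** We compare the endpoint of the flow with the ground truth directly, at a fixed initialization scale. Their difference in the noise variable lies in the column space of $J$, so incoherence forces most of its energy onto clean observations. A pointwise convexity inequality shows that this is possible only if the difference is small. This has two benefits.

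- *Proof.* We use one differential inequality and estimate one inner product. There is no auxiliary optimization problem, no null space property and no limit of dual variables. No outside result is needed beyond basic calculus and linear algebra.
- *Guarantee.* We obtain the whole theorem under a weaker sparsity condition, with an explicit error bound and without assuming convergence.

## 2 Exact Recovery with Linear Models

### 2.1 Problem Setup & Main Result

**Problem setup.** We work in the setting of [1]. Let $J\in\mathbb R^{N\times p}$ have rank $r\ge1$ and compact SVD $J=U\Sigma V^\top$. The observations are

$$y=J\theta_\star+s_\star,$$

where $s_\star$ has at most $k$ nonzero entries and $\theta_\star$ is the minimum $\ell_2$-norm solution of $J\theta=y-s_\star$. Thus $\theta_\star$ lies in the row space of $J$, and

$$\theta_\star=J^\top w,\qquad w\doteq U\Sigma^{-1}V^\top\theta_\star .$$

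The coherence of $J$ is $\mu=\frac Nr\max_i\|U^\top e_i\|_2^2$. We abbreviate

$$m\doteq\frac{N}{\mu r}.$$

A vector $h$ in the column space of $J$ has entries $h_i=\langle U^\top e_i,U^\top h\rangle$, so Cauchy–Schwarz gives

$$\|h\|_2^2\ge m\|h\|_\infty^2 . \tag{2}$$

This is our only use of incoherence.

SOP runs gradient descent on $\frac12\|J\theta+u\odot u-v\odot v-y\|_2^2$, with step size $\tau$ for $\theta$ and $\alpha\tau$ for $u,v$. As in [1, Section 3.2], the regime $\tau\to0$ means the gradient flow

$$\dot\theta_t=-J^\top\xi_t,\qquad \dot u_t=-2\alpha\,u_t\odot\xi_t,\qquad \dot v_t=2\alpha\,v_t\odot\xi_t, \tag{3}$$

started at $\theta_0=0$ and $u_0=v_0=\gamma\mathbf 1$. Here $s_t\doteq u_t\odot u_t-v_t\odot v_t$ is the noise estimate and $\xi_t\doteq J\theta_t+s_t-y$ is the residual.

**Theorem 2.1 (Main result).** *Suppose that $kr<N/(2\mu)$, that is, $2k<m$. For all $\alpha,\gamma>0$, the flow (3) converges as $t\to\infty$. Its limit satisfies $\theta_\infty-\theta_\star=-J^\dagger(s_\infty-s_\star)$ and*

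$$\|s_\infty-s_\star\|_\infty^{\,m-k}\ \le\ \big(\|s_\star\|_\infty+\gamma^2\big)^k\; e^{4\alpha\|w\|_1}\;\gamma^{2(m-2k)} . \tag{4}$$

*Consequently, for every $\lambda>\lambda_0\doteq\|w\|_1/(m-2k)$,*

$$(\theta_\infty,s_\infty)\to(\theta_\star,s_\star)\quad\text{as }\gamma\to0,\quad\text{uniformly over }\ 0<\alpha\le-\frac{\log\gamma}{2\lambda}.$$

Theorem 3.1 of [1] is stated informally, and Propositions 3.3 and 3.5 there make it precise. It assumes $4k^2<m$ and the existence of the limits. It concludes recovery for $\alpha=-\log\gamma/(2\lambda)$ whenever $\lambda$ exceeds a threshold depending only on $(J,\theta_\star,k)$. Since $2k\le4k^2$ and our $\lambda_0$ depends on the same data, Theorem 2.1 contains that result. It also covers every fixed $\alpha>0$.

The proof has two steps.

- In Section 2.2, we show that the flow converges to a solution of a single vector equation.
- In Section 2.3, we show that any solution of this equation yields an estimate close to the ground truth.

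Complete proofs are in Appendix A.

### 2.2 Convergence of the Gradient Flow

Scalar functions act on vectors entrywise. Define

$$\phi(x)\doteq\gamma^2\big(e^{4\alpha x}-e^{-4\alpha x}\big)=2\gamma^2\sinh(4\alpha x).$$

This is an odd increasing bijection of $\mathbb R$. It is convex on $[0,\infty)$ and satisfies $\phi'\ge8\alpha\gamma^2$.

**Proposition 2.2.** *For all $\alpha,\gamma>0$, the flow (3) exists for all $t\ge0$ and converges. There is a vector $\nu\in\mathbb R^N$ such that*

$$\theta_\infty=J^\top\nu,\qquad s_\infty=\phi(\nu),\qquad JJ^\top\nu+\phi(\nu)=y .$$

No assumption on the data is needed here, because the lower bound on $\phi'$ makes the residual decay exponentially.

### 2.3 Error Bound under Incoherence

**Proposition 2.3.** *Suppose that $JJ^\top\nu+\phi(\nu)=y$. Define $a,b\ge0$ by $\phi(a)=\|\phi(\nu)-s_\star\|_\infty$ and $\phi(b)=\|s_\star\|_\infty$. Then*

$$(m-k)\,a\ \le\ k\,b+\|w\|_1 . \tag{5}$$

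The numbers $a$ and $b$ measure the error and the corruption on an essentially logarithmic scale. Exponentiating (5) gives (4), and hence Theorem 2.1.

**Sharpness of the sparsity condition.** The condition $2k<m$ cannot be relaxed to $2k\le m$. Take $k\ge1$ and $N=2kr$. Let the first $r$ columns of $J$ be the indicators of disjoint blocks of size $2k$, and let the other columns be zero. Then $\mu=1$ and $m=2k$. If $y$ is the indicator of half of the first block, both $(0,y)$ and $(e_1,y-Je_1)$ are valid ground truths with $k$ corruptions. The data cannot distinguish them.

## 3 Related Work and Discussion

### 3.1 Prior Work on Implicit Sparse Regularization

**Dynamics.** Writing the flow in terms of the integrated residual is a standard device, used in [1] and its predecessor [2]. The $\sinh$ formula appears in the analysis of diagonal linear networks by Woodworth et al. [3]. For such networks, convergence was proved by Chou, Maly and Rauhut [4], and exponential convergence by Wind, Antun and Hansen [5]. Deriving a rate from a uniform lower bound on the operator that drives the residual is also a known technique; see, for example, [6]. Proposition 2.2 applies these ideas to (3).

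**Error at a finite initialization.** The results closest to Proposition 2.3 are those of Matt and Stöger [7] and of Sanyal, Jacobs and Burkholz [8, Theorem 2.4]. Both bound the $\ell_1$ error of a hyperbolic entropy minimizer in terms of null space constants. The proof in [8] splits an optimality condition into support and off-support terms and applies Jensen's inequality. It also allows a linear term in the objective, whose role resembles that of $w$.

Our estimate shares that split. The difference is the pointwise chord inequality (A.3), which bounds the off-support terms by *squares* of the error. The Euclidean inequality (2) then applies immediately, so neither Jensen's inequality nor a passage from incoherence to a null space property is needed. The cited results concern models without the linearly trained block $\theta$, and do not themselves state the theorem of [1].

**The recovery threshold.** For $\ell_1$ decoding, conditions of the form $2k<m$ go back to Logan's phenomenon; see Donoho and Stark [9]. We claim no novelty for the threshold as a condition for identifiability.

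### 3.2 Relationship to the Original Proof

The argument in [1] is the only earlier proof of the theorem that we know. We retain its integrated form of the flow and the vector $w$. The remaining steps compare as follows.

| Task | Proof in [1] | This paper |
|---|---|---|
| Reaching zero loss | Critical point analysis and a contradiction, assuming a limit exists | One differential inequality |
| Using incoherence | An annihilator of $J$, its null space property and a stability theorem | Inequality (2) |
| Identifying the ground truth | Elimination of $\theta$ from (1) and comparison of objective values | One inner product |
| Letting $\gamma\to0$ | KKT conditions in three sign cases, assuming the limits exist | Substitution in (4) |

### 3.3 Limitations and Future Directions

**Scope.** Like [1], we treat gradient flow with an exactly low-rank $J$. Finite step sizes and approximately low-rank matrices would need further arguments. We do not reprove the landscape result of [1], or its description of the limit by (1) for arbitrary $\lambda$. Both are of independent interest, but recovery does not require them.

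**The value of $\lambda_0$.** The statements in [1] assert only that a threshold exists. Their proof yields a particular value, which can be smaller than ours. Appendix B gives a short variant that covers this numerical range too.

## Appendices

Appendix A proves all the results stated in Section 2. Appendix B concerns only the size of the threshold and is not used for Theorem 2.1.

## A Proofs for Exact Recovery with Linear Models

### A.1 Proof of Proposition 2.2

On the maximal interval of existence of the flow, put $\nu_t\doteq-\int_0^t\xi_{t'}\,dt'$. Integrating (3) gives

$$\theta_t=J^\top\nu_t,\qquad u_t=\gamma e^{2\alpha\nu_t},\qquad v_t=\gamma e^{-2\alpha\nu_t}.$$

Hence $s_t=\phi(\nu_t)$ and $\xi_t=JJ^\top\nu_t+\phi(\nu_t)-y$. Since $\dot\nu_t=-\xi_t$,

$$\frac{d}{dt}\,\frac12\|\xi_t\|_2^2=-\|J^\top\xi_t\|_2^2-\sum_i\phi'(\nu_{t,i})\,\xi_{t,i}^2\ \le\ -8\alpha\gamma^2\|\xi_t\|_2^2 .$$

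Therefore $\|\dot\nu_t\|_2=\|\xi_t\|_2\le e^{-8\alpha\gamma^2t}\|y\|_2$. This bound is integrable, so the flow stays bounded and exists for all time, and $\nu_t$ converges to some $\nu$. Letting $t\to\infty$ in the formulas for $\theta_t,u_t,v_t,s_t$ and $\xi_t$ proves the claim. $\square$

### A.2 Proof of Proposition 2.3

Let $S$ be the support of $s_\star$. Put $h\doteq\phi(\nu)-s_\star$ and $H\doteq\|h\|_\infty=\phi(a)$. If $H=0$, then $a=0$ and (5) holds, so assume $H>0$.

Since $y=JJ^\top w+s_\star$, the hypothesis reads $h=-JJ^\top(\nu-w)$. This has two consequences. First, $\langle\nu-w,h\rangle=-\|J^\top(\nu-w)\|_2^2\le0$, so

$$\langle\nu,h\rangle\le\langle w,h\rangle\le\|w\|_1H . \tag{A.1}$$

Second, $h$ lies in the column space of $J$, so (2) gives

$$\sum_{i\notin S}h_i^2\ \ge\ \|h\|_2^2-kH^2\ \ge\ (m-k)H^2 . \tag{A.2}$$

We now bound each term of $\langle\nu,h\rangle$ from below.

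- **Case 1: $i\notin S$.** Here $h_i=\phi(\nu_i)$, so $h_i$ has the sign of $\nu_i$ and $|\nu_i|\le a$. On $[0,a]$, the convex function $\phi$ lies below its chord $x\mapsto Hx/a$. Thus $|h_i|\le H|\nu_i|/a$, and
$$\nu_ih_i\ \ge\ \frac aH\,h_i^2 . \tag{A.3}$$

- **Case 2: $i\in S$.** If $|\nu_i|>b$, then $|\phi(\nu_i)|>\|s_\star\|_\infty$, so $h_i$ has the sign of $\nu_i$ and $\nu_ih_i>0$. Otherwise $|\nu_ih_i|\le bH$. Either way,
$$\nu_ih_i\ \ge\ -bH . \tag{A.4}$$

Summing over $i$ and using (A.2) and (A.1), we obtain

$$(m-k)\,aH-k\,bH\ \le\ \langle\nu,h\rangle\ \le\ \|w\|_1H .$$

Dividing by $H$ gives (5). $\square$

### A.3 Proof of Theorem 2.1

Take $\nu$ from Proposition 2.2 and $a,b$ from Proposition 2.3. By the definition of $\phi$,

$$\|s_\infty-s_\star\|_\infty\le\gamma^2e^{4\alpha a},\qquad \gamma^2e^{4\alpha b}\le\|s_\star\|_\infty+\gamma^2 .$$

Since $m-k>0$, inequality (5) yields

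$$\|s_\infty-s_\star\|_\infty^{\,m-k}\le\gamma^{2(m-k)}e^{4\alpha(kb+\|w\|_1)}\le\big(\|s_\star\|_\infty+\gamma^2\big)^k e^{4\alpha\|w\|_1}\gamma^{2(m-2k)},$$

which is (4). The vector $\theta_\infty-\theta_\star=J^\top(\nu-w)$ lies in the row space of $J$, and $J$ maps it to $-(s_\infty-s_\star)$. It therefore equals $-J^\dagger(s_\infty-s_\star)$.

Finally, if $\gamma<1$ and $\alpha\le-\log\gamma/(2\lambda)$, the right side of (4) is at most

$$\big(\|s_\star\|_\infty+1\big)^k\,\gamma^{2(m-2k)(1-\lambda_0/\lambda)} .$$

For $\lambda>\lambda_0$ this tends to zero with $\gamma$. Hence $s_\infty\to s_\star$ and $\theta_\infty\to\theta_\star$, uniformly in such $\alpha$. $\square$

## B A Smaller Threshold for $\lambda$

The threshold computed in the appendix of [1] is $2\frac{1+\rho}{1-\rho}W$, where $W\doteq\|w\|_\infty$ and $\rho\in(0,1)$ is a null space constant. We show that the last assertion of Theorem 2.1 holds for all $\lambda>mW/(m-2k)$. Under the hypothesis $4k^2<m$ of [1], this threshold is at most $2W$. The argument replaces (A.3) by the convexity step used in [7, 8].

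Keep the notation of Appendix A.2, with $H>0$. Put $L\doteq\sum_{i\notin S}|h_i|$ and define $a'$ by $\phi(a')=L/N$. By (A.2), $H\le L/(m-k)$.

The function $x\,\phi^{-1}(x)$ is convex, because $(x\operatorname{arsinh}x)''=(2+x^2)(1+x^2)^{-3/2}>0$. Apply Jensen's inequality to the numbers $|h_i|$, $i\notin S$, padded with zeros to length $N$. This gives $\sum_{i\notin S}\nu_ih_i\ge La'$. Together with (A.4) and the first inequality of (A.1),

$$La'-kbH\ \le\ \langle w,h\rangle\ \le\ W(L+kH).$$

Dividing by $L$ and using $H/L\le1/(m-k)$ gives $(m-k)a'\le kb+mW$. Exponentiating as in Appendix A.3,

$$(L/N)^{m-k}\le\big(\|s_\star\|_\infty+\gamma^2\big)^k\,e^{4\alpha mW}\,\gamma^{2(m-2k)} .$$

If $\alpha\le-\log\gamma/(2\lambda)$ and $\lambda>mW/(m-2k)$, the right side tends to zero with $\gamma$. So do $L$, $H$ and $\theta_\infty-\theta_\star=-J^\dagger h$. $\square$
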